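# Beyond Linear Speedup: The Exact Limit of Parameter-Free Federated TD Learning in Heterogeneous Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated Temporal Difference (TD) learning with Polyak–Ruppert averaging has mean-square error $\tilde O(1/(NT))$ after $T$ rounds with $N$ agents, and this linear speedup is regarded as optimal. The agents' actions, however, need not be drawn independently. We determine the smallest error achievable when a server that does not know the environments may correlate these draws, while each agent stays exactly on-policy and the TD recursion is unchanged. The part of the error due to random transitions admits exactly a linear speedup. The part due to the random policy is governed by a semidefinite program and admits a quadratic speedup under arbitrary heterogeneity. We prove matching upper and lower bounds, including the leading constant, on every instance. In the average-reward setting, estimating the reward on the slower timescale can make the optimum strictly larger when $T$ is unknown. We determine this second optimum as well.

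**Index Terms:** Federated learning, temporal difference learning, couplings, lower bounds.

## I. Introduction

Federated Reinforcement Learning lets several agents, each running its own Markov Decision Process (MDP), learn a common model through a server. Its main theoretical promise is a linear speedup: $N$ agents divide the mean-square error by $N$. For policy evaluation, this is known for identical environments [2] and for heterogeneous ones [3], [4].

Naskar, Thoppe, Negi, and Gupta [1] obtain this speedup under Markov noise with stepsizes that use no problem parameters. Their algorithms, AvgFedTD(0) and ExpFedTD(0), combine the stepsize $(t+1)^{-\beta}$ with Polyak–Ruppert (PR) averaging. The former also estimates the average reward on the slower timescale, and its output approaches its limit $\theta^*$ at the rate
$$\mathbb E\|\bar\theta_T-\theta^*\|^2=O\Big(\frac{\ln^2T}{NT}+\frac{\ln^2T}{T^{2\beta}}\Big).\tag{1}$$
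They regard the first term as optimal up to logarithms. Their assumptions, however, concern each agent separately. Independence between agents enters only in the proofs. Since the server contacts every agent in every round, it could also supply the random numbers from which actions are drawn. How much can it gain if no agent's behavior may change?

Correlated sampling is well studied in simulation. Antithetic chains [5], [6], array quasi-Monte Carlo [7], and zero-sum Langevin noise [8] can all beat independent copies. The closest formulation to ours is that of Nüsken and Pavliotis [9], who relate the choice of a Markovian coupling to optimal transport. These works couple copies of one known kernel and control all of its randomness. Here the kernels differ, they are unknown, and only the actions can be controlled. In policy evaluation, action noise has been reduced by leaving the on-policy law [10] or by changing the estimator [11], [12]. We allow neither. To our knowledge, the optimal error under these constraints was not known.

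Our contributions are as follows.

- **Exact optimum.** We prove a finite-time lower bound for every parameter-free way of coordinating the agents. One sampler, given $T$, matches its leading constant on every instance.
- **Quadratic speedup.** The optimum is $O\big(\eta/(NT)+1/(N^2T)\big)$, where $\eta$ measures the randomness of the transitions. No heterogeneity bound is needed.
- **Price of an unknown horizon.** Without knowledge of $T$, the optimum is an integral over the unit circle. It can exceed the first optimum only because of the slow reward estimate of [1].
- **Sharp remainder.** No sampler improves the exponent $2\beta$ in (1).

**Table I.** Comparison with earlier work.

| Reference | Unknown kernels | Heterogeneous | Each agent keeps its law | Coupled agents |
|---|---|---|---|---|
| Federated TD [1], [3], [4] | ✓ | ✓ | ✓ | ✗ |
| Coupled chains [5]–[9] | ✗ | ✗ | ✓ | ✓ |
| Adaptive sampling [10] | ✓ | – | ✗ | – |
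| **This work** | ✓ | ✓ | ✓ | ✓ |

## II. Setup and Problem Formulation

Agent $i\in[N]$ has a finite MDP $(\mathcal S,\mathcal A,\mathcal R_i,\mathcal P_i)$ and a fixed initial state. The policy $\mu$ and the feature matrix $\Phi$, with rows $\phi(s)^\top\in\mathbb R^d$, are shared. We ignore pairs $(s,a)$ with $\mu(a|s)=0$ and let $q$ be the number of remaining pairs. The discount factor is $\gamma\in[0,1]$, where $\gamma=1$ denotes the average-reward setting. We use the assumptions of [1] other than its heterogeneity bound.

- **A1.** Each induced chain $\mathcal P_i^\mu$ is irreducible and aperiodic. Thus, its law at time $t$ is within $C_E\alpha^t$ of its stationary law $d_i$, for some $\alpha<1$.
- **A2.** $|\mathcal R_i(s,a)|\le R_{\max}$.
- **A3.** $\Phi$ has full column rank and $\|\Phi\|_F=1$. If $\gamma=1$, its column space does not contain $\mathbf 1$.

Let $\chi=\mathbb 1\{\gamma=1\}$ and $\beta_t=(t+1)^{-\beta}$ with $\beta\in(1/2,1)$. Both algorithms of [1] can be written as
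$$\theta_{t+1}=\theta_t+\frac{\beta_t}{N}\sum_i\phi(s_t^i)\Big[\mathcal R_i(s_t^i,a_t^i)-\chi r_t+\big(\gamma\phi(s_{t+1}^i)-\phi(s_t^i)\big)^\top\theta_t\Big].\tag{2}$$
Here $r_t$, for $t\ge1$, is the mean of all rewards collected before round $t$. The output is $\bar\theta_T=\frac1T\sum_{t<T}\theta_t$.

Collect the quantities in (2) into the vector
$$f_i(s,a,s')=\Big(\mathcal R_i(s,a),\ \chi\phi(s),\ \mathcal R_i(s,a)\phi(s),\ \phi(s)(\phi(s)-\gamma\phi(s'))^\top\Big).$$
Let $\mathbb E_i$ denote agent $i$'s stationary expectation, and set $\bar f_i=\mathbb E_if_i$ and $(r^*,v,b,A)=\frac1N\sum_i\bar f_i$. As in [1], A1 and A3 give $x^\top Ax\ge\lambda\|x\|^2$ for some $\lambda>0$. We measure error from the limit $\theta^*=A^{-1}(b-vr^*)$. Passing to an agent's own solution adds the heterogeneity gap of [1], which does not depend on how actions are drawn.

**Definition II.1.** A *sampler* draws $(a_t^1,\dots,a_t^N)$ in each round, using the observed states, actions, and rewards and its own randomness. It knows $\mu$, $\Phi$, and $\gamma$, but not the MDPs. Given the past and these actions, the next states are drawn independently from $\mathcal P_i(\cdot|s_t^i,a_t^i)$. The sampler is *admissible* if
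$$\mathbb P(a_t^i=a\mid s_0^i,a_0^i,\dots,s_t^i)=\mu(a|s_t^i)\quad\text{for all } i,t,a,$$
whatever the rewards and kernels are, even if the kernels vary with $t$.

Independent sampling is admissible. Our goal is to minimize $\mathbb E\|\bar\theta_T-\theta^*\|^2$ over admissible samplers.

We write $\|Y\|_p=(\mathbb E\|Y\|^p)^{1/p}$. The constants $C,c>0$, and those in $O(\cdot)$, depend only on $q,d,R_{\max},C_E,\alpha,\lambda,\beta,\theta_0,r_0$, and $\min_{i,s,a}d_i(s)\mu(a|s)$. They do not otherwise depend on $N$, and never on $T$ or the sampler.

## III. Main Results

We first split the noise. For agent $i$'s chain, let
$$h_i(s)=\sum_{t\ge0}\mathbb E[f_i(s_t,a_t,s_{t+1})-\bar f_i\mid s_0=s],$$
and write
$$f_i(s,a,s')-\bar f_i+h_i(s')-h_i(s)=g_i(s,a)+e_i(s,a,s'),\tag{3}$$
where $g_i(s,a)$ is the mean of the left side over $s'\sim\mathcal P_i(\cdot|s,a)$. These functions are bounded by $C$, and
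$$\sum_a\mu(a|s)g_i(s,a)=0,\qquad\sum_{s'}\mathcal P_i(s'|s,a)e_i(s,a,s')=0.\tag{4}$$
We call $g_i$ the *policy noise* and $e_i$ the *transition noise*. Let $L_i$ be the matrix with the $q$ columns $\sqrt{d_i(s)\mu(a|s)}\,g_i(s,a)$, so that $L_iL_i^\top=\mathbb E_ig_ig_i^\top$.

For $y=(y_r,y_v,y_b,y_A)$, define the linear maps
$$B_1y=A^{-1}vy_r,\qquad B_0y=A^{-1}(y_b-y_vr^*-y_A\theta^*)-B_1y.$$
The map $B_0$ is the derivative of $\theta^*$ with respect to $(r^*,v,b,A)$. The map $B_1$ comes from the slow estimate $r_t$ and vanishes under discounting. For $x\in(0,1]$ and $|\zeta|=1$, let
$$J(x)=B_0+(1+\ln x)B_1,\qquad\Sigma_i(\zeta)=(B_0+\zeta B_1)L_iL_i^\top(B_0+\zeta B_1)^*.$$
Let $\Sigma_i=B_0L_iL_i^\top B_0^\top+B_1L_iL_i^\top B_1^\top$, which is the average of $\Sigma_i(\zeta)$ over the unit circle.

For Hermitian positive semidefinite $d\times d$ matrices, define
$$\mathcal G(S_1,\dots,S_N)=\min\Big\{\mathbb E\Big\|\sum_iX_i\Big\|^2:\ \mathbb EX_i=0,\ \mathbb EX_iX_i^*=S_i\Big\}.$$
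This is a semidefinite program in the joint covariance of the $X_i$, and a classical object [13], [14]. For real $S_i$, a real Gaussian minimizer exists. Finally, let
$$\begin{aligned}
V_{\rm tr}&=\sum_i\mathbb E_i\big[\|B_0e_i\|^2+\|B_1e_i\|^2\big],\\
V&=V_{\rm tr}+\mathcal G(\Sigma_1,\dots,\Sigma_N),\\
V_\infty&=V_{\rm tr}+\frac1{2\pi}\int_0^{2\pi}\mathcal G\big(\Sigma_1(e^{\mathrm i\varphi}),\dots,\Sigma_N(e^{\mathrm i\varphi})\big)\,d\varphi,
\end{aligned}$$
and $\delta_T=T^{-\beta}\ln T+T^{\beta/2-1}$. Note that $\delta_T=o(T^{-1/2})$.

Our samplers have two parts. The server supplies correlated Brownian motions, and each agent turns its Brownian motion into on-policy actions. The second part uses Zhai's theorem [16, Thm. 1.1]: a sum of $k$ IID centered vectors in $\mathbb R^n$, each of norm at most $M$, can be coupled with a Gaussian vector of the same covariance at $L^2$ distance at most $5\sqrt n\,M(1+\ln k)$.

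Let $y_s(a)=\mathbf 1_a/\sqrt{\mu(a|s)}-\sqrt{\mu(\cdot|s)}$, where $\mathbf 1_a$ is a coordinate vector. Under $\mu(\cdot|s)$, it is centered, and its covariance is the projection $\Pi_s$ orthogonal to $\sqrt{\mu(\cdot|s)}$. Hence there is a coupling $\Lambda_{s,k}$ of a standard Gaussian vector $U$ with IID actions $a_1,\dots,a_k\sim\mu(\cdot|s)$ such that
$$\Big\|\sum_{j\le k}y_s(a_j)-\sqrt k\,\Pi_sU\Big\|_2\le C(1+\ln k).\tag{5}$$
This coupling depends only on $\mu$.

> **Algorithm 1 (agent).** The input is a path $W$ in $\mathbb R^q$. At the start of each block $I_n=[n^2,(n+1)^2)$, do the following for each state $s$.
>
> 1. Let $U_s$ consist of the coordinates of $\big(W((n+1)^2)-W(n^2)\big)/\sqrt{2n+1}$ that belong to $s$.
> 2. Let $k_s=\max\{1,\lceil(2n+1)\hat d(s)\rceil\}$, where $\hat d(s)$ is the fraction of past rounds spent in $s$ (zero if $n=0$).
> 3. Draw a list of $k_s$ actions from $\Lambda_{s,k_s}$ conditioned on $U=U_s$. Extend it by independent draws from $\mu(\cdot|s)$.
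> 4. On the $j$-th visit to $s$ in $I_n$, play the $j$-th entry of this list.

> **Algorithm 2 (server).** Hats denote the plug-in estimates of Lemma IV.4.
>
> *(a) Known horizon.* Use independent Brownian motions until round $m=\lceil T^{1/4}\rceil^2$. Then continue $W_1,\dots,W_N$ as standard Brownian motions, coupled to minimize the conditional mean square of $\sum_i\int_m^T\hat J(t/T)\hat L_i\,dW_i(t)$.
>
> *(b) Unknown horizon.* Start with independent Brownian motions $W_i^0$. At each round $m_k=4^{k^2}$, $k\ge1$, draw a new family as follows.
>
> 1. Let $\zeta(\omega)=\frac{\mathrm i\omega-1/2}{\mathrm i\omega+1/2}$. For $\omega>0$, measurably choose $\Theta_i(\omega)\in\mathbb C^{q\times Nq}$ with $\Theta_i\Theta_i^*=I$ to minimize $\|\sum_i(\hat B_0+\zeta(\omega)\hat B_1)\hat L_i\Theta_i\|_F$. Set $\Theta_i(-\omega)=\overline{\Theta_i(\omega)}$.
> 2. Pass one fresh $\mathbb R^{Nq}$-valued Gaussian white noise on $\mathbb R$ through the filters with frequency responses $\Theta_i$. Each output $\mathcal W_i$ is a real standard white noise, so $W_i^k(t)=\int_{-\infty}^{\ln t}e^{x/2}d\mathcal W_i(x)$ is a Brownian motion.
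>
> Supply $W_i=\sum_k\int\sqrt{\psi_k}\,dW_i^k$. Here $(\psi_k)_{k\ge0}$ is the partition of unity that is linear in $\ln t$ between consecutive $m_k$, with $\psi_k(m_{k+1})=1$ and $\psi_0=1$ on $[0,m_1]$.

For $k\ge1$, $\psi_k$ vanishes up to the square $m_k$. So every increment is available when Algorithm 1 needs it.

**Theorem III.1 (Known horizon).** *Assume A1–A3 and let $T\ge2$.*

*(i) Every admissible sampler, even one that depends on $T$, satisfies*
$$\|\bar\theta_T-\theta^*\|_2\ge\frac{\sqrt V}{N\sqrt T}-C\delta_T.$$

*(ii) Algorithms 1 and 2(a) form an admissible sampler with*
$$\|\bar\theta_T-\theta^*\|_2\le\frac{\sqrt V}{N\sqrt T}+C\big(\delta_T+T^{-5/8}\big).$$

**Theorem III.2 (Unknown horizon).** *Assume A1–A3.*

*(i) Every admissible sampler that does not depend on $T$ satisfies*
$$\limsup_{T\to\infty}N^2T\,\mathbb E\|\bar\theta_T-\theta^*\|^2\ge V_\infty.$$

*(ii) Algorithms 1 and 2(b) form an admissible sampler for which the limit exists and equals $V_\infty$.*

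**Corollary III.3 (Quadratic speedup).** *We have*
$$V\le V_\infty\le V_{\rm tr}+2d\max_i\|\Sigma_i\|.$$
*Let $\eta=\max_{i,s,a}\big(1-\max_{s'}\mathcal P_i(s'|s,a)\big)$. For $\beta\le5/8$, the sampler of Theorem III.1 satisfies*
$$\mathbb E\|\bar\theta_T-\theta^*\|^2\le C\Big(\frac{\eta}{NT}+\frac1{N^2T}+\frac{\ln^2T}{T^{2\beta}}\Big).$$

**Theorem III.4 (Remainder).** *For every $N$ and $\gamma\in(0,1]$, there is a homogeneous three-state instance with $V=V_\infty=0$ on which, for all large $T$, every admissible sampler has $\|\bar\theta_T-\theta^*\|_2\ge\gamma/(3NT^\beta)$.*

**Remark III.5.** By Lemma IV.1 below, independent sampling has the constant $V_{\rm tr}+\sum_i\operatorname{tr}\Sigma_i$. Coordination replaces the last sum, which typically grows like $N$, by a quantity bounded in $N$. With deterministic transitions, Corollary III.3 gives a quadratic speedup for $N\le T^{\beta-1/2}/\ln T$. Under the condition of Lemma IV.2(iv), the policy noise leaves the leading term altogether.

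**Remark III.6.** Theorems III.1 and III.2 also hold for $r_T-r^*$, with $B_0y=y_r$ and $B_1=0$. The proofs are the same, except that Lemma IV.6 becomes an identity. Since $r_T$ is the reward actually collected, this also gives the smallest possible fluctuation of the agents' total reward.

**Remark III.7.** Our lower bounds concern recursion (2), not all estimators. Our samplers store tabular estimates of the MDPs, so they locate the limit but are not designed for large state spaces. Time-varying kernels in Definition II.1 are needed only when $B_1\ne0$.

## IV. Proofs

Section IV-A states the key lemmas and derives the main results from them. Section IV-B proves these lemmas using two technical results on recursion (2), which are proved in Section IV-C.

### A. Proofs of the Main Results

Let $g_t^i$ and $e_t^i$ be agent $i$'s noises in round $t$. For real $t\ge0$, set $G_i(t)=\sum_{1\le k\le t}g_{k-1}^i$ and $E_i(t)=\sum_{1\le k\le t}e^i_{k-1}$. For a step path or Brownian path $Y$ starting at zero, let
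$$\mathcal J_T[Y]=\int_0^TJ(t/T)\,dY(t)=(B_0+B_1)Y(T)-B_1\int_0^T\frac{Y(t)}t\,dt.\tag{6}$$
The first lemma shows that the sampler affects the leading error only through
$$Q_T=\Big\|\sum_i\mathcal J_T[G_i]\Big\|_2.$$

**Lemma IV.1.** *Under any admissible sampler, $\mathcal J_T[G_i]$ is centered with covariance $T\Sigma_i+O(\ln^2T)$, and*
$$\Big|\,\|\bar\theta_T-\theta^*\|_2-\frac{\sqrt{TV_{\rm tr}+Q_T^2}}{NT}\Big|\le C\delta_T.$$

**Lemma IV.2.** *The following statements hold.*

*(i) Let $F_1,\dots,F_N$ be bounded linear maps from a Hilbert space to $\mathbb R^d$ or $\mathbb C^d$. Then $\mathcal G((F_iF_i^*)_i)$ is the minimum of $\mathbb E\|\sum_iF_iU_i\|^2$ over couplings of standard white noises $U_i$. Consequently,*
$$\Big|\sqrt{\mathcal G((F_iF_i^*)_i)}-\sqrt{\mathcal G((\tilde F_i\tilde F_i^*)_i)}\Big|\le\sum_i\|F_i-\tilde F_i\|_F.\tag{7}$$

*(ii) $\mathcal G(S_1,\dots,S_N)\le d\max_i\|S_i\|$.*

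*(iii) If $d=1$, then $\mathcal G=\big(2\max_i\sqrt{S_i}-\sum_i\sqrt{S_i}\big)_+^2$.*

*(iv) If $N\ge3$ and $S_k\preceq S_i+S_j$ for all distinct $i,j,k$, then $\mathcal G=0$.*

We generate each agent's transitions, and its draws in Algorithm 1, from its own IID uniform variables. We call these its *private randomness*.

**Lemma IV.3.** *Suppose $W_i$ is a standard Brownian motion independent of agent $i$'s private randomness. Then Algorithm 1 keeps agent $i$ on-policy for all kernels, including time-varying ones. Under A1–A3,*
$$\|G_i(t)-L_iW_i(t)\|_2\le Ct^{3/8}\quad\text{for all }t>0.$$

**Lemma IV.4.** *From the first $m$ rounds of any admissible sampler, one can compute estimates $\hat B_0,\hat B_1,\hat L_i$, each with $L^4$ error at most $C/\sqrt m$.*

By (6), Lemma IV.3 implies
$$\Big|\,Q_T-\Big\|\sum_i\mathcal J_T[L_iW_i]\Big\|_2\Big|\le CNT^{3/8}.\tag{8}$$

***Proof of Theorem III.1.*** (i) Let $S_i$ be the covariance of $\mathcal J_T[G_i]$. By definition, $Q_T^2\ge\mathcal G((S_i)_i)$. Apply (7) to matrix square roots and use $\|S^{1/2}-\tilde S^{1/2}\|\le\|S-\tilde S\|^{1/2}$. This gives
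$$Q_T\ge\sqrt{T\mathcal G((\Sigma_i)_i)}-CN\ln T.$$
The map $x\mapsto\sqrt{TV_{\rm tr}+x^2}$ is increasing and 1-Lipschitz on $x\ge0$, so Lemma IV.1 yields the claim.

(ii) Condition on all private randomness and on all the paths up to time $m$. The continuation of $W_i$ is then a standard Brownian motion. Hence Lemma IV.3 applies, and the sampler is admissible. We may assume $m<T$, since otherwise $T$ is bounded.

View $F_i(t)=J(t/T)L_i$ as a map on $L^2([0,T];\mathbb R^q)$. Since $\int_0^1(1+\ln x)dx=0$ and $\int_0^1(1+\ln x)^2dx=1$, we have $F_iF_i^*=T\Sigma_i$. Let $\hat F_i(t)=\hat J(t/T)\hat L_i\mathbb 1\{t\ge m\}$. Lemma IV.4 gives
$$\big\|\,\|F_i-\hat F_i\|_F\big\|_2\le C\big(\sqrt m\ln T+\sqrt{T/m}\big)\le CT^{3/8}.$$
The interval $[0,m]$ contributes at most $CN\sqrt m\ln T$ to $\|\sum_i\mathcal J_T[L_iW_i]\|_2$. Given the past at round $m$, the contribution of $[m,T]$ has $L^2$ norm at most
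$$\sqrt{\mathcal G((\hat F_i\hat F_i^*)_i)}+\sum_i\|F_i-\hat F_i\|_F\le\sqrt{T\mathcal G((\Sigma_i)_i)}+2\sum_i\|F_i-\hat F_i\|_F,$$
by Lemma IV.2(i). With (8), we get $Q_T\le\sqrt{T\mathcal G((\Sigma_i)_i)}+CNT^{3/8}$. Lemma IV.1 completes the proof. ∎

***Proof of Theorem III.2.*** In logarithmic time, $\mathcal J_T$ is a convolution. We can therefore couple one frequency at a time, as Gray, Neuhoff, and Shields [15] do for two stationary Gaussian processes. The kernel and its Fourier transform are
$$K(x)=e^{-x/2}J(e^{-x})\mathbb 1\{x\ge0\},\qquad\tilde K(\omega)=\int K(x)e^{-\mathrm i\omega x}dx=\frac{B_0+\zeta(\omega)B_1}{1/2+\mathrm i\omega}.$$
As $\omega$ runs over $\mathbb R$, the point $\zeta(\omega)$ goes once around the unit circle, with $|d\zeta|=d\omega/|1/2+\mathrm i\omega|^2$. Since $\mathcal G$ is positively homogeneous,
$$\frac1{2\pi}\int_{\mathbb R}\mathcal G\big((\tilde K(\omega)L_iL_i^\top\tilde K(\omega)^*)_i\big)\,d\omega=V_\infty-V_{\rm tr}.\tag{9}$$

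(i) Let
$$Y_i(x)=e^{-x/2}\mathcal J_{e^x}[G_i]=\sum_{k\ge1}k^{-1/2}K(x-\ln k)\,g_{k-1}^i,$$
and let $\tilde Y_i(\omega)=\ell^{-1/2}\int_0^\ell Y_i(x)e^{-\mathrm i\omega x}dx$. Write $\tilde K_u(\omega)=\int_0^uK(x)e^{-\mathrm i\omega x}dx$. For fixed $i$, the $g_k^i$ are martingale differences. So $\tilde Y_i(\omega)$ is centered, with covariance
$$S_i^\ell(\omega)=\frac1\ell\sum_{1\le k\le e^\ell}\frac1k\,\tilde K_{\ell-\ln k}(\omega)\,\mathbb E\big[g_{k-1}^i(g_{k-1}^i)^\top\big]\,\tilde K_{\ell-\ln k}(\omega)^*.$$
The matrices $\tilde K_u$ are bounded and tend to $\tilde K$, and the middle factor tends to $L_iL_i^\top$. Hence $S_i^\ell\to\tilde KL_iL_i^\top\tilde K^*$ pointwise as $\ell\to\infty$. By Plancherel's identity,
$$\frac1\ell\int_0^\ell e^{-x}Q_{e^x}^2\,dx=\frac1{2\pi}\int\mathbb E\Big\|\sum_i\tilde Y_i(\omega)\Big\|^2d\omega\ge\frac1{2\pi}\int\mathcal G\big((S_i^\ell(\omega))_i\big)\,d\omega.$$
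By (7), $\mathcal G$ is continuous. Fatou's lemma and (9) then give $\limsup_tQ_t^2/t\ge V_\infty-V_{\rm tr}$. Since $|Q_t-Q_{\lfloor t\rfloor}|\le CN$, the same holds along the integers. Now apply Lemma IV.1.

(ii) Given all private randomness and all earlier families, $W_i^k$ is a standard Brownian motion. So, for fixed $i$, the paths $W_i^0,W_i^1,\dots$ are IID and independent of the private randomness. As $\sum_k\psi_k=1$, the path $W_i$ satisfies the hypothesis of Lemma IV.3. This gives admissibility and (8).

Next, we replace $\psi_k(t)$ by $\psi_k(T)$. By the Itô isometry and $(\sqrt x-\sqrt y)^2\le|x-y|$,
$$\frac1T\Big\|\mathcal J_T[L_iW_i]-\sum_k\sqrt{\psi_k(T)}\,\mathcal J_T[L_iW_i^k]\Big\|_2^2\le C\int_0^1\|J(x)\|^2\sum_k|\psi_k(xT)-\psi_k(T)|\,dx.$$
This tends to zero by dominated convergence, because $m_{k+1}/m_k\to\infty$. Each family is centered given the earlier ones, so different families are orthogonal. Thus $Q_T^2/T=\sum_k\psi_k(T)w_k+o(1)$, where, for $k\ge1$,
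$$w_k=\frac1T\,\mathbb E\Big\|\sum_i\mathcal J_T[L_iW_i^k]\Big\|^2=\frac1{2\pi}\,\mathbb E\int\Big\|\sum_i\tilde K(\omega)L_i\Theta_i(\omega)\Big\|_F^2d\omega.$$
The last equality holds because $T^{-1/2}\mathcal J_T[L_iW_i^k]=\int K(\ln T-x)L_i\,d\mathcal W_i(x)$.

The joint covariances of $N$ standard Gaussian vectors in $\mathbb C^q$ are exactly the block matrices $(\Theta_i\Theta_j^*)$ with $\Theta_i\Theta_i^*=I$. So Algorithm 2(b) attains the minimum in Lemma IV.2(i) for the estimated maps. By (7), $\|\sum_i(B_0+\zeta B_1)L_i\Theta_i\|_F$ differs from $\sqrt{\mathcal G((\Sigma_i(\zeta))_i)}$ by at most
$$2\sum_i\big(\|\hat B_0\hat L_i-B_0L_i\|_F+\|\hat B_1\hat L_i-B_1L_i\|_F\big).$$
This tends to zero in $L^2$ by Lemma IV.4. Hence $w_k\to V_\infty-V_{\rm tr}$ by (9), and Lemma IV.1 gives the claim. ∎

***Proof of Corollary III.3.*** Theorems III.1(i) and III.2(ii) give $V\le V_\infty$. Since $\Sigma_i(\zeta)\preceq\Sigma_i(\zeta)+\Sigma_i(-\zeta)=2\Sigma_i$, Lemma IV.2(ii) gives the upper bound on $V_\infty$. Given $(s,a)$, the variable $e_i$ is bounded and centered, and takes a single value with probability at least $1-\eta$. So $V_{\rm tr}\le CN\eta$. Finally, $\delta_T+T^{-5/8}\le CT^{-\beta}\ln T$ when $\beta\le5/8$. ∎

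The last theorem uses a bound on matrix products. Write
$$\xi_t=(\tilde r_t,\tilde v_t,\tilde b_t,\tilde A_t)=\frac1N\sum_i\big(f_i(s_t^i,a_t^i,s_{t+1}^i)-\bar f_i\big),$$
and let $\hat A_t=A+\tilde A_t$, $\hat v_t=v+\tilde v_t$, and $\Gamma_{k:t}=(I-\beta_{t-1}\hat A_{t-1})\cdots(I-\beta_k\hat A_k)$.

**Lemma IV.5.** *Under any admissible sampler, there is a random variable $\kappa$ with $\|\kappa\|_8\le C$ such that $\|\Gamma_{k:t}\|\le\kappa e^{-c\beta_t(t-k)}$ for all $k\le t$.*

***Proof of Theorem III.4.*** Markov noise is known to cause a bias proportional to the stepsize [17]. We construct an instance where no coupling can cancel it.

All agents start in state $0$. There, one action stays put, and the other, which has probability $1/(2N)$, moves to state $1$. Every action then leads from $1$ to $2$ and from $2$ to $0$. With $u=(1+\gamma^2)^{-1/2}$, the features of the three states are $(0,\gamma u,u)$ and the rewards are $(0,1,-\gamma)$.

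A1–A3 hold, and $\theta^*=0$. Along every transition, $\mathcal R\phi$ is a multiple of $\mathbb 1\{s'=2\}-\mathbb 1\{s=2\}$. When $\gamma=1$, so is $\mathcal R$, and $r^*=0$. Hence $B_0$ and $B_1$ annihilate $g_i$ and $e_i$, and $V=V_\infty=0$.

Let $x_t$ be the fraction of agents in state $2$. The fraction in state $1$ is $x_{t+1}$, so (2) becomes
$$\theta_{t+1}=(1-u^2\beta_tx_t)\theta_t+\gamma u\beta_t(x_{t+1}-x_t)-\beta_t\hat v_tr_t.$$
Here $\hat v_tr_t\ge0$: it vanishes if $\gamma<1$ or $t=0$, and otherwise $r_t=x_t/t$. For $D_t=\theta_t-\gamma u\beta_t(x_t-1/N)$, substitution gives
$$D_{t+1}\le(1-u^2\beta_tx_t)D_t-\gamma u^3\beta_t^2\,x_t(x_t-1/N)+(\beta_t-\beta_{t+1}).$$
Since $Nx_t$ is an integer, $x_t(x_t-1/N)\ge0$, and we may drop the middle term. Unrolling and applying Lemma IV.5 with $\hat A_t=u^2x_t$ gives $\mathbb ED_t\le C/t$, where $C$ now depends on $N$ through the instance. As $\mathbb Ex_t\le1/(2N)$,
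$$\mathbb E\bar\theta_T\le-\frac{\gamma u}{2NT^\beta}+\frac{C\ln T}T.$$
Since $u/2>1/3$, the claim follows. ∎

### B. Proofs of the Key Intermediate Lemmas

By (4), $g_t^i$ and $e_t^i$ are bounded martingale differences in agent $i$'s own filtration. The Azuma–Hoeffding inequality and (3) show that a sum of $f_i-\bar f_i$ over a time interval $I$ has $L^p$ norm at most $C\sqrt{p|I|}$. The same argument applies to any bounded function of one agent's transitions. By Minkowski's inequality, whatever the dependence between agents,
$$\Big\|\sum_{t\in I}\xi_t\Big\|_p\le C\sqrt{p|I|}\qquad(p\ge2).\tag{10}$$

We need the following form of the PR expansion [18], which requires no joint Markov structure.

**Lemma IV.6.** *Let $X(t)=\sum_{1\le k\le t}\xi_{k-1}$. Under any admissible sampler,*
$$\|T(\bar\theta_T-\theta^*)-\mathcal J_T[X]\|_2\le CT\delta_T.$$

***Proof of Lemma IV.1.*** The covariance of $\mathcal J_T[G_i]$ is
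$$\sum_{k=1}^TJ(k/T)\big(L_iL_i^\top+O(\alpha^k)\big)J(k/T)^\top.$$
Comparison with integrals gives $\sum_k(1+\ln(k/T))=O(\ln T)$ and $\sum_k(1+\ln(k/T))^2=T+O(\ln^2T)$. This proves the first claim.

Given the joint past and the round-$t$ actions, the $e_t^i$ are independent and centered. They are therefore orthogonal across both agents and rounds, and the same computation gives
$$\mathbb E\Big\|\sum_i\mathcal J_T[E_i]\Big\|^2=TV_{\rm tr}+O(N\ln^2T).$$

The key step is that no agent's actions can cancel any agent's transition noise:
$$\mathbb E\big[g_k^i(e_t^j)^\top\big]=0\quad\text{for all } i,j,k,t.\tag{11}$$
Let $e$ be one coordinate of $e_j$. In round $t$ only, replace $\mathcal P_j(s'|s,a)$ by $\mathcal P_j(s'|s,a)(1+\epsilon e(s,a,s'))$. By (4), this is a kernel for small $\epsilon$. The sampler's rule does not change, so the joint law of the trajectories is multiplied by $1+\epsilon e(s_t^j,a_t^j,s_{t+1}^j)$. By admissibility and (4), the original function $g_i$, evaluated at $(s_k^i,a_k^i)$, has mean zero under both laws. Subtracting the two means proves (11).

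If $B_1=0$, only the sum of (11) over $t<T$ is needed. That follows by perturbing all rounds equally and differentiating at $\epsilon=0$.

By (3), the path $X-\frac1N\sum_i(E_i+G_i)$ is bounded and vanishes on $[0,1)$. By (6), its image under $\mathcal J_T$ is $O(\ln T)$. Hence (11) gives
$$\|\mathcal J_T[X]\|_2=\frac1N\sqrt{TV_{\rm tr}+Q_T^2}+O(\ln T),$$
and Lemma IV.6 completes the proof. ∎

***Proof of Lemma IV.2.*** (i) For any coupling, $X_i=F_iU_i$ is feasible for $\mathcal G$. Conversely, take a Gaussian minimizer $(X_i)$ and independent white noises $U_i'$. With $F_i^+$ the pseudoinverse, $U_i=F_i^+X_i+(I-F_i^+F_i)U_i'$ is a standard white noise, and $F_iU_i=X_i$. Now (7) is the triangle inequality, since $\|(F_i-\tilde F_i)U_i\|_2=\|F_i-\tilde F_i\|_F$.

(ii) This is a covariance analogue of vector balancing [19]. By continuity, assume $S_i\succ0$. The program is then strictly feasible, so strong duality gives
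$$\mathcal G=\sup\Big\{\sum_i\operatorname{tr}(Z_iS_i):\ Z=\operatorname{diag}(Z_1,\dots,Z_N)\preceq\mathbf 1\mathbf 1^\top\otimes I_d\Big\},$$
over Hermitian $Z_i$. The matrix on the right has rank $d$, so $Z$ has at most $d$ positive eigenvalues. Comparing diagonal blocks gives $Z_i\preceq I$, so each eigenvalue is at most $1$. The objective is thus at most $d\max_i\|S_i\|$.

(iii) The $X_i$ are vectors of lengths $\sqrt{S_i}$ in $L^2$. If one length exceeds the sum of the others, the shortest possible sum has length equal to the excess. Otherwise, the vectors can close into a planar polygon.

(iv) For $i\ne j$, let
$$S_{ij}=\frac1{(N-1)(N-2)}\sum_{k\ne i,j}(S_i+S_j-S_k)\succeq0.$$
Then $\sum_{j\ne i}S_{ij}=S_i$. For $i<j$, draw independent Gaussian vectors $X_{ij}$ with covariance $S_{ij}$, and set $X_{ji}=-X_{ij}$. The vectors $X_i=\sum_{j\ne i}X_{ij}$ are feasible and sum to zero. ∎

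***Proof of Lemma IV.3.*** We drop the index $i$. The lists are the familiar stack representation of a Markov chain [20].

Condition on the agent's past before block $I_n$, including $W$ up to time $n^2$. The $U_s$ are independent standard Gaussian vectors. So the lists are independent IID sequences with laws $\mu(\cdot|s)$, and they are independent of the transition randomness. Each entry is read at most once. Which entry is read next depends only on the transitions and the entries already read. Hence the agent is on-policy.

It also follows that the block errors
$$D_n=\sum_{t\in I_n}g_t-L\big(W((n+1)^2)-W(n^2)\big)$$
are martingale differences. Let $\nu_s$ be the number of visits to $s$ in $I_n$, and let $a_{s,j}$ be the entries of its list. Define $M_sx=\sum_a\sqrt{\mu(a|s)}\,g(s,a)x_a$. By (4), $M_sy_s(a)=g(s,a)$ and $M_s\Pi_s=M_s$. Thus $D_n$ is the sum over $s$ of
$$\Big(\sum_{j\le\nu_s}-\sum_{j\le k_s}\Big)g(s,a_{s,j})+M_s\Big(\sum_{j\le k_s}y_s(a_{s,j})-\sqrt{k_s}\,\Pi_sU_s\Big)+\Big(\sqrt{k_s}-\sqrt{d(s)|I_n|}\Big)M_sU_s.$$
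The argument for (10) gives $\mathbb E\big|\nu_s-d(s)|I_n|\big|\le C\sqrt{n+1}$ and $\mathbb E\big|k_s-d(s)|I_n|\big|\le C$.

The event $\{\nu_s\ge j\}$ is determined by the past, the transition randomness, the other lists, and the first $j-1$ entries. So the first term is a martingale transform, with mean square at most $C\,\mathbb E|\nu_s-k_s|\le C\sqrt{n+1}$. The second term has mean square at most $C\ln^2(n+2)$ by (5). The third has mean square at most $C$.

Hence $\mathbb E\|D_n\|^2\le C\sqrt{n+1}$, and the complete blocks before time $t$ contribute at most $Ct^{3/4}$ in mean square. Over the final incomplete block, the increments of $G$ and $LW$ have $L^2$ norm at most $C\min\{t^{1/2},t^{1/4}\}\le Ct^{3/8}$. ∎

***Proof of Lemma IV.4.*** The maps $B_0,B_1$ are functions of $(r^*,v,b,A)$, for which we substitute empirical means. The matrix $L_i$ is a function of $\mathcal R_i$ and $\mathcal P_i$, for which we substitute the observed rewards and the conditional transition frequencies. Any estimate that is undefined, or has norm above $m$, is replaced by zero.

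By the argument for (10), the empirical means and the empirical law of agent $i$'s transitions have $L^{12}$ error at most $C/\sqrt m$. On a ball of radius $1/C$ around the true inputs, the plug-in formulas are $C$-Lipschitz. For $B_0,B_1$, this follows from $\|A^{-1}\|\le1/\lambda$.

For $L_i$, every pair $(s,a)$ has frequency at least $c$ on this ball, so the rewards are known and $\hat{\mathcal P}_i$ is Lipschitz in the input. The estimated stationary law and the estimate of $h_i$ solve linear systems with the matrix $I-\hat{\mathcal P}_i^\mu+\mathbf 1d_i^\top$. For $h_i$, this holds up to an additive constant, which does not affect $g_i$. By A1, this matrix has an inverse of norm at most $C$ on the ball.

An input leaves its ball with probability at most $Cm^{-6}$, and the error is then at most $m+C$. This contributes at most $C/\sqrt m$ in $L^4$. ∎

### C. Proofs of the Remaining Technical Results

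***Proof of Lemma IV.5.*** Let $b_n=\sum_{t\in I_n}\beta_t$, which tends to zero because $\beta>1/2$. We have $\|\hat A_t\|\le2$, and $\beta_t=(1+O(1/n))\,b_n/|I_n|$ on $I_n$. Therefore,
$$\Gamma_{n^2:(n+1)^2}=I-b_nA-\frac{b_n}{|I_n|}\sum_{t\in I_n}\tilde A_t+O\Big(b_n^2+\frac{b_n}n\Big).$$
Call $I_n$ *good* if $\|\sum_{t\in I_n}\tilde A_t\|\le\lambda|I_n|/4$. Since $\|I-b_nA\|\le1-\lambda b_n+2b_n^2$, there is a constant $n_0\ge1$ such that the product over any good block with $n\ge n_0$ has norm at most $e^{-\lambda b_n/2}$.

By (10), $I_n$ is good except with probability $Ce^{-cn}$. Let $n_*\ge n_0$ be the first index from which all blocks are good. Then $\mathbb P(n_*>n)\le Ce^{-cn}$.

In any interval $[k,t)$, the rounds before $n_*^2$ and those in the at most two incomplete blocks have total stepsize at most $Cn_*^{2(1-\beta)}$. Each such round $j$ contributes a factor of norm at most $e^{2\beta_j}$. Hence
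$$\|\Gamma_{k:t}\|\le\kappa\exp\Big(-\frac\lambda2\sum_{j=k}^{t-1}\beta_j\Big),\qquad\kappa=\exp\big(Cn_*^{2(1-\beta)}\big).$$
Since $2(1-\beta)<1$, we have $\|\kappa\|_8\le C$. ∎

***Proof of Lemma IV.6.*** Let $\Delta_t=\theta_t-\theta^*$, $\rho_t=r_t-r^*$, and $z_t=\tilde b_t-\tilde v_tr^*-\tilde A_t\theta^*$. As in [1],
$$\Delta_{t+1}=(I-\beta_t\hat A_t)\Delta_t+\beta_t(z_t-\hat v_t\rho_t),\qquad\rho_{t+1}=\rho_t+\frac{\tilde r_t-\rho_t}{t+1}.\tag{12}$$
By (10), $\|\rho_t\|_8\le C/\sqrt{t+1}$. Put $x_t=(\Delta_t,\rho_t)$.

**Step 1: Size of the iterates.** With $H_k=\beta_k\Gamma_{k+1:t}$,
$$\Delta_t=\Gamma_{0:t}\Delta_0+\sum_{k<t}H_k(z_k-\hat v_k\rho_k).$$
Lemma IV.5 gives $\|H_k-H_{k-1}\|\le C\kappa\beta_k^2e^{-c\beta_t(t-k)}$. Sum the $z_k$ terms by parts against the tail sums $\sum_{j=k}^{t-1}z_j$. Hölder's inequality and (10) then give
$$\|\Delta_t\|_4\le C\sum_{k<t}e^{-c\beta_t(t-k)}\Big(\beta_k^2\sqrt{t-k}+\frac{\beta_k}{\sqrt{k+1}}\Big)\le C\sqrt{\beta_t}.$$
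In the last step, the terms with $k<t/2$ decay faster than any power of $t$, and the others have $\beta_k\le2\beta_t$. Thus $\|x_t\|_4\le C\sqrt{\beta_t}$.

**Step 2: Increments.** For $u>t$,
$$\|x_u-x_t\|_4\le C\beta_t\sqrt{u-t}.\tag{13}$$
If $u-t\ge1/\beta_t$, this follows from Step 1. Otherwise, sum (12) over $[t,u)$. The noise terms have decreasing weights bounded by $\beta_t$, so they contribute at most $C\beta_t\sqrt{u-t}$ by (10) and summation by parts. The other terms contribute at most $C(u-t)\beta_t^{3/2}\le C\beta_t\sqrt{u-t}$.

**Step 3: The bilinear term.** Let $M_t=(\tilde A_t\ \ \tilde v_t)$ for $t<T$, and $M_t=0$ otherwise. Fix $n=2^k<T$. For a dyadic interval $I\subseteq[n,2n)$ of length at least two, let $I^+$ be its right half. The binary expansion of $t-n$ gives
$$\sum_{t=n}^{2n-1}M_tx_t=\Big(\sum_{t=n}^{2n-1}M_t\Big)x_n+\sum_I\Big(\sum_{t\in I^+}M_t\Big)\big(x_{\min I^+}-x_{\min I}\big).$$
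The first term has $L^2$ norm at most $C\sqrt{n\beta_n}$. By (10) and (13), the term for $I$ has $L^2$ norm at most $C\beta_n|I|$. Each of the $k$ dyadic levels therefore contributes at most $Cn\beta_n$. Summing over $k$,
$$\Big\|\sum_{t<T}M_tx_t\Big\|_2\le CT^{1-\beta}\ln T.$$

**Step 4: Averaging.** Rearranging (12) and summing gives
$$TA(\bar\theta_T-\theta^*)=\sum_{t<T}(z_t-v\rho_t)-\sum_{t<T}M_tx_t-\sum_{t<T}\frac{\Delta_{t+1}-\Delta_t}{\beta_t}.$$
By summation by parts and Step 1, the last sum has $L^2$ norm at most $CT^{\beta/2}$.

Let $X_r$ be the first coordinate of $X$, so that $\rho_t=X_r(t)/t$ for $t\ge1$. Then $\sum_{t<T}\rho_t$ differs from $\int_0^TX_r(t)\,dt/t$ by at most $C+C\sum_tt^{-3/2}$ in $L^2$. By (6), $A^{-1}\sum_{t<T}(z_t-v\rho_t)$ is thus within $C$ of $\mathcal J_T[X]$ in $L^2$. Combining these bounds proves the lemma. ∎

## V. Examples

We evaluate the bounds exactly on three two-state models. In each, $\mu$ is uniform on two actions.

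**The quadratic speedup is sharp.** Let states and actions be $\pm1$, and let the next state equal the action. Take $\phi(s)=s/\sqrt2$ and $\mathcal R_i(s,a)=\sigma_isa$ with $\sigma_i\in[0,2]$. Then $A=1/2$, $v=\theta^*=r^*=0$, $V_{\rm tr}=0$, and $B_0g_i=\sqrt2\sigma_ia$. By Lemma IV.2(iii),
$$V=V_\infty=2\Big(2\max_i\sigma_i-\sum_i\sigma_i\Big)_+^2,$$
while independent sampling has the constant $2\sum_i\sigma_i^2$. The worst leading error over this family is thus $8/(NT)$ for independent agents and $8/(N^2T)$ for optimally coordinated ones.

**The horizon matters.** Let $N=2$ and $\gamma=1$. Let states and actions be $0$ and $1$, and let the next state equal the action. Take
$$\phi(s)=s,\qquad\mathcal R_1=s(2a-1),\qquad\mathcal R_2=(1-s)(2a-1).$$
Then $A=1/4$, $v=1/2$, and $\theta^*=r^*=0$. Also $B_1g_i=2\mathcal R_i$, $B_0g_1=2\mathcal R_1$, and $B_0g_2=-2\mathcal R_2$. So $\Sigma_1=\Sigma_2=4$ and $V=0$. However, $\Sigma_1(\zeta)=2|1+\zeta|^2$ and $\Sigma_2(\zeta)=2|1-\zeta|^2$, which gives
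$$V_\infty=\frac1{2\pi}\int_0^{2\pi}8\big(1-|\sin\varphi|\big)\,d\varphi=8-\frac{16}\pi.$$
The mean-square error of AvgFedTD(0) on this instance is as follows.

| Sampler | Error |
|---|---|
| Independent | $(2+o(1))/T$ |
| Optimal, $T$ unknown | $(2-4/\pi+o(1))/T$ |
| Optimal, $T$ known | $o(1/T)$, and $O(\ln^2T/T^{2\beta})$ if $\beta\le5/8$ |

**The linear term is a cost of being parameter-free.** Let $N=2$, let the states be IID uniform signs regardless of the actions, and let $\mathcal R_i=s+a$ with $a=\pm1$. For the reward estimate, $V_{\rm tr}=2$, so every admissible sampler has error at least $(1-o(1))/(2T)$. Yet the rule $a_t^1=-s_t^2$, $a_t^2=-s_t^1$, used for $t\ge1$, keeps both agents on-policy in this particular model and has error $O(1/T^2)$. The term $V_{\rm tr}$ is unavoidable because the sampler must stay on-policy without knowing the kernels.

## VI. Conclusion and Future Directions

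We determined how far the rates of [1] can be improved by coordinating on-policy agents. The linear speedup is optimal for transition noise, the worst-case speedup for policy noise is quadratic, and the exponent of the remainder is sharp. Under heterogeneity, the slow reward estimate can also make knowledge of the horizon valuable.

Three questions remain open. The first is whether the optimum can be approached with memory that depends on $d$ but not on $|\mathcal S|$. The second is whether the average-reward optimum decreases when samplers need only be on-policy for time-invariant kernels. The third is the exact order of the remainder for $\beta>5/8$, where our upper and lower bounds differ polynomially.
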